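\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lz}{\langle\zeta\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Singularities of minimum time extremals:\\ the exact modulus of continuity in the limit case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimum time extremal flow of a smooth control-affine system with control in a disk, near the limit set $\Sigma_0$ studied by Orieux and Roussarie. At a generic point of $\Sigma_0$, that is, where the singular field is defined and transverse to $\Sigma_0$, we determine the modulus of continuity of the flow for small nonzero times. It is of exact order $(\e\log(1/\e))^{7/17}$ in the direction of time in which extremals enter the singular locus, and of exact order $\e^{3/7}$ in the other. These orders depend neither on the system nor on the dimension. If the cotangent fibre is transverse to $\Sigma_0$ at a point of entry, the first one is also the exact local modulus of the exponential map.
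\end{abstract}

\section*{Introduction}

Consider the minimum time problem for the system
\[
\dot q=F_0(q)+u_1F_1(q)+u_2F_2(q),\qquad q\in M,\quad u_1^2+u_2^2\le1,
\]
with smooth vector fields $F_i$. The maximum principle gives a Hamiltonian system which is discontinuous along a singular locus $\Sigma\subset T^*M$ of codimension two. This locus has three parts \cite{CD}. Extremals cross the first one, $\Sigma_-$, with a jump of the control. They turn around the second one, $\Sigma_+$, without reaching it. The common boundary $\Sigma_0$ is the limit case.

Near $\Sigma_-$, Agrachev and Biolo \cite{AB1,AB2} proved that the extremal flow is continuous and need not be Lipschitz. Caillau, F\'ejoz, Orieux and Roussarie \cite{CFOR} showed that its singularity there is at most logarithmic. Near a generic point of $\Sigma_0$, in dimension four, Orieux and Roussarie \cite{OR} found an extremal which joins a singular arc, and obtained a continuous flow which is smooth along strata. The limit set also appears in the study of accumulations of switchings \cite{BCS}, and a similar transition occurs for bicharacteristics of hyperbolic operators \cite{BN}. To our knowledge, no estimate on the dependence on initial data across the strata is available at $\Sigma_0$. We address two questions:

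\smallskip
-- What is the modulus of continuity of the extremal flow in the limit case?

-- Does the loss of regularity survive in the exponential map, which a shooting method has to evaluate?
\smallskip

At a generic point of $\Sigma_0$ where extremals enter $\Sigma$, the modulus for a small nonzero time is exactly
\[
\big(\e\log(1/\e)\big)^{7/17}\quad\text{forward},\qquad \e^{3/7}\quad\text{backward},
\]
up to constants (Theorems \ref{upper} and \ref{lower}). If the fibre is transverse to $\Sigma_0$, the exponential map has the first modulus as well. Both exponents are smaller than $1/2$, whereas the local flow is $1/2$-H\"older or better at the nearby points of $\Sigma_-$ and $\Sigma_+$. These results concern extremals, and we make no claim about their optimality.

The exponents have a simple origin. An extremal which misses $\Sigma_0$ on a time scale $\tau$ then makes about $\tau^{-7/4}$ turns around $\Sigma_+$, at distance $\tau^{7/4}$. Near $\Sigma_0$, a displacement of size $\tau^{5/2}$ can change $\tau$ by a fixed factor. Hence a displacement of size $\tau^{17/4}$ can add one turn, and $7/17$ is the ratio of $7/4$ to $17/4$. The logarithm is gained by starting near $\Sigma_-$. Backward in time, a displacement of size $\tau^{7/2}$ adds one turn, and the last turn has size $\tau^{3/2}$.

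The weights of our blow-up and the focus that it reveals are those of \cite{OR}. We combine them with the Levi-Civita substitution \cite{LC}, which is a square root of the linear Lorentz system used in \cite[Proposition 4.7]{AB2}, and with the classical idea of an adiabatic invariant \cite{AKN}. The logarithm is the one found in \cite{CFOR}, but we need it uniformly up to $\Sigma_0$. All the estimates are proved below.

\section{Setting}

Let $M$ be a smooth manifold of any dimension and $\pr:T^*M\to M$ the projection. For $z=(q,p)$ put $H_i=\langle p,F_i(q)\rangle$ and $H_{ij}=\langle p,[F_i,F_j](q)\rangle$. We use the complex notation
\[
u=u_1+iu_2,\qquad h=H_1+iH_2,\qquad b=H_{01}+iH_{02},\qquad a=H_{12}.
\]

\begin{definition}
An \emph{extremal} is a Lipschitz solution of $\dot z=\vec H_0+u_1\vec H_1+u_2\vec H_2$, where $u$ is measurable, $|u|\le1$, and $u=h/|h|$ whenever $h\ne0$.
\end{definition}

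Arcs contained in $\Sigma=\{h=0\}$ are allowed. Extremals are the solutions of an upper semicontinuous differential inclusion with nonempty compact convex values. Therefore they exist through every point and can be continued until they leave any given compact set \cite{Fil}. Along an extremal,
\begin{equation}\label{hdot}
\dot h=b+iau .
\end{equation}
Where $a\ne0$, the set $\Sigma$ is a submanifold of codimension two, and $\vec H_1,\vec H_2$ span a complement to its tangent space. The value $u=ib/a$ defines a smooth vector field $f$ on $\Sigma$, the \emph{singular field}. On $\Sigma$ put
\[
\zeta=\tfrac14(a^2-|b|^2),\qquad \Sigma_\pm=\{\pm\zeta>0\},\qquad\Sigma_0=\{\zeta=0\}.
\]
The value $ib/a$ is an admissible control exactly when $\zeta\ge0$.

\begin{definition}
A point $\bar z\in\Sigma_0$ is \emph{generic} if $a(\bar z)\ne0$ and the derivative $f\zeta$ does not vanish at $\bar z$. It is an \emph{entry point} if $f\zeta(\bar z)>0$, and an \emph{exit point} if $f\zeta(\bar z)<0$.
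\end{definition}

The first condition follows from the rank assumption of \cite{OR}, and the second is their genericity condition. Replacing $(F_i,p)$ by $(-F_i,-p)$ reverses time and exchanges entry and exit points. We therefore fix an entry point $\bar z$. After changing the sign of $F_2$ if necessary, $a(\bar z)>0$.

Distances are taken in any smooth charts. For a map $\Psi$ defined on a set $S$, put
\[
\omega(\Psi,S;\e)=\sup\{\dist(\Psi(z),\Psi(z')):\ z,z'\in S,\ \dist(z,z')\le\e\}.
\]
We write $\ell(\e)=\e\log(1/\e)$. The letters $c,C$ denote positive constants, and $A\asymp B$ means $cB\le A\le CB$. Differential relations along extremals hold almost everywhere.

\section{A regularized formulation}

Choose a smooth local retraction $z\mapsto\xi$ onto $\Sigma$ whose fibres are tangent to $\vec H_1,\vec H_2$ at the points of $\Sigma$. In the coordinates $(h,\xi)$,
\begin{equation}\label{xidot}
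\dot\xi=f(\xi)+g_0+u_1g_1+u_2g_2,
\end{equation}
where the $g_j$ are smooth and vanish on $\Sigma$. From now on $\zeta$ means $\zeta(\xi)$. Let $T(\xi)$ be the solution of $fT=1$ which vanishes on $\Sigma_0$. Let $\eta$ consist of a complete set of first integrals of $f$, together with $t-T(\xi)$. Then $(h,\zeta,\eta)$ are local coordinates on the extended phase space $\R\times T^*M$.

Define a pair of real numbers $(x,y)$, up to a common sign, by
\[
h=\frac{ib}{|b|\,f\zeta}\,(x-i\sqrt\mu\,y)^2,\qquad \mu=\frac4{(a+|b|)^2},
\]
with all coefficients evaluated at $\xi$. The vector $Q=(x^2,xy,y^2)$ is an invertible linear function of $(|h|,H_1,H_2)$, with smooth coefficients. So replacing $h$ by $Q$ changes distances by bounded factors. We denote by $O_k$ any homogeneous polynomial of degree $k$ in $(x,y)$ whose coefficients are smooth functions of $(Q,\zeta,\eta)$.

\begin{lemma}\label{normal}
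Outside $\Sigma$, in the time $s$ given by $dt=|h|\,ds$, the extremals satisfy
\begin{equation}\label{N}
x'=y+O_3,\qquad y'=-\zeta x+O_3,\qquad \zeta'=x^2+\mu y^2+O_4,\qquad\eta'=O_4 .
\end{equation}
\end{lemma}

\begin{proof}
Since $|h|u=h$, equation \eqref{xidot} gives $\xi'=|h|f+O_4$, and hence the last two equations. If $h=w^2$, then \eqref{hdot} becomes $w'=\frac12(b\bar w+iaw)$. Freeze the coefficients at $\xi$ and write $w=(ib/|b|)^{1/2}(w_1+iw_2)$. We obtain
\[
w_1'=-\tfrac12(a+|b|)w_2,\qquad w_2'=\tfrac12(a-|b|)w_1,
\]
that is, $x'=y$ and $y'=-\zeta x$. The error made on the coefficients and their $s$-derivatives are $O_2$, so they contribute $O_3$.
\end{proof}

Near $\bar z$ we have $\dot\zeta\asymp1$. An \emph{orbit} is an extremal starting near $\bar z$, viewed in the extended space as a Lipschitz graph over $|\zeta|\le2\zeta_*$, with $\zeta_*$ small. We do not assume that an orbit is determined by one of its points. Put $E=y^2+\zeta x^2$, so that $E'=O_4$. Along any orbit,
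\begin{equation}\label{D}
\Big|\frac{dE}{d\zeta}\Big|\le C|Q|,\qquad
\Big|\frac{d}{d\zeta}\big(|Q|^{1/2}Q\big)\Big|\le C\big(|y|+|\zeta x|+|Q|^{3/2}\big).
\end{equation}
This follows from \eqref{N} where $Q\ne0$, and the left sides vanish almost everywhere on $\{Q=0\}$. For $\zeta>0$ we get $|dE/d\zeta|\le CE/\zeta$. So on $\{\zeta>0\}$ an orbit either lies in $\Sigma$ or avoids it.

Moreover $d\eta/d\zeta$ is the quotient of a quadratic form in $Q$, with smooth coefficients, by a smooth function comparable to $|Q|$. It is therefore a Lipschitz function of $(Q,\zeta,\eta)$. If $\Delta$ denotes the difference between two orbits at the same level $\zeta$, Gronwall's lemma gives
\begin{equation}\label{eta}
|\Delta\eta(\zeta_1)|\le C|\Delta\eta(\zeta_0)|+C\Big|\int_{\zeta_0}^{\zeta_1}|\Delta Q|\,d\zeta\Big| .
\end{equation}

Let $R=|x|^{4/3}+|y|^{4/5}$. The \emph{scale} $\tau$ of an orbit is the value of $R$ at $\zeta=0$.

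\begin{lemma}\label{apriori}
Along any orbit, $R(\zeta_1)\le C\big(R(\zeta_0)+|\zeta_0|+|\zeta_1|\big)$. In particular
\[
|x|\le C(\tau+|\zeta|)^{3/4},\qquad |y|\le C(\tau+|\zeta|)^{5/4},\qquad \tau\le C(R+|\zeta|).
\]
\end{lemma}

\begin{proof}
The number $L=R(\zeta_0)+|\zeta_0|+|\zeta_1|$ is small. Let $A$ and $B$ be the maxima of $|x|$ and $|y|$ between the two levels. The first inequality in \eqref{D} gives $B^2\le C(L^{5/2}+LA^2+LB^2)$, so $B\le C(L^{5/4}+L^{1/2}A)$. The second gives
\[
(A+B)^3\le CL^{9/4}+CL\big(B+LA+(A+B)^3\big),
\]
so $A^3\le C(L^{9/4}+L^{3/2}A)$. Thus $A\le CL^{3/4}$ and $B\le CL^{5/4}$.
\end{proof}

\paragraph{Blow-up.} We use these weights in two ways. For a small \emph{fixed} scale $\beta>0$, put
\[
x=\beta^{3/4}\hat x,\quad y=\beta^{5/4}\hat y,\quad\zeta=\beta\hat\zeta,\quad \hat Q=(\hat x^2,\hat x\hat y,\hat y^2).
\]
In the time $\sqrt\beta\,s$, system \eqref{N} becomes
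\begin{equation}\label{fixed}
\begin{aligned}
\hat x'&=\hat y+\sqrt\beta\,O_3,&\qquad \hat y'&=-\hat\zeta\hat x+\sqrt\beta\,O_3,\\
\hat\zeta'&=\hat x^2+\beta\mu\hat y^2+\sqrt\beta\,O_4,&\eta'&=\sqrt\beta\,O_4 .
\end{aligned}
\end{equation}
The distance in the variables $(\hat Q,\hat\zeta,\eta)$ is called the \emph{scaled distance}.

For the \emph{moving} scale, on $\{\pm\zeta>0\}$, put
\[
\zeta=\pm\nu^2,\quad x=\nu^{3/2}X,\quad y=\pm\nu^{5/2}Y,\quad U=(X,Y),\quad\lambda=\log|\zeta|,\quad d\sigma=\pm\nu\,ds .
\]
Then
\begin{equation}\label{moving}
\begin{aligned}
X_\sigma&=Y-\tfrac34X^3+\nu O_3,&\qquad Y_\sigma&=\mp X-\tfrac54X^2Y+\nu O_3,\\
\lambda_\sigma&=X^2+\nu O_2,&\eta_\sigma&=\nu^5O_4 .
\end{aligned}
\end{equation}
In both systems $O_k$ refers to the new variables, and its coefficients are also smooth in $\sqrt\beta$ or $\nu$, up to the value $0$.

\subsection{The side of $\Sigma_-$}

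Fix a compact box in the variables of \eqref{fixed}, contained in $\{\hat\zeta<0\}$, and let $\beta$ be small. Put
\[
P=\hat x\hat y,\qquad J=\hat y^2+\hat\zeta\hat x^2,\qquad v=(\hat\zeta,\eta),\qquad
\Lambda=\hat y^2-\hat\zeta\hat x^2=\big(J^2+4|\hat\zeta|P^2\big)^{1/2}.
\]
The change from $(\hat Q,v)$ to $(P,J,v)$ is bi-Lipschitz.

Along an orbit, $h\ne0$ almost everywhere on $\{\zeta<0\}$, because \eqref{hdot} excludes $\dot h=0$ on $\Sigma_-$. Also $P'=\Lambda+\sqrt\beta\,O_4\ge\Lambda/2$. Hence $dP/d\hat\zeta\ge c$, and $P$ can be used as time, even across $\Sigma_-$. Since $\hat x^2=(\Lambda-J)/(2|\hat\zeta|)$ and $\hat y^2=(\Lambda+J)/2$, we find
\begin{equation}\label{clock}
\frac{dJ}{dP}=G_0,\qquad\frac{d\hat\zeta}{dP}=-g\,\frac J\Lambda+G_1,\qquad\frac{d\eta}{dP}=G_2,
\qquad g=\frac1{2|\hat\zeta|}-\frac{\beta\mu}2 .
\end{equation}
The $G_j$ are Lipschitz in $(P,J,v)$, uniformly in $\beta$. Indeed, they are sums of smooth functions of $v$ and of terms $O_4/P'$ and $O_6/(\Lambda P')$. Moreover $|G_0|\le C(|J|+|P|)$.

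\begin{proposition}\label{minus}
Compare two arcs in the box at equal values of $P$, and put $N=|\Delta J|+|\Delta v|$. For $0\le P_0\le P$,
\begin{equation}\label{out}
N(P)\le CN(P_0)+C\int_{P_0}^P\min\big(1,|\Delta J(P_0)|/k\big)\,dk .
\end{equation}
If $N\le D\le1/3$ at some value of $P$, of either sign, then $N\le C\ell(D)$ everywhere.
\end{proposition}

\begin{proof}
The function $J/\Lambda$ is bounded, its $v$-derivative is bounded, and its $J$-derivative is $O(1/|P|)$. Hence
\[
\Big|\frac{d\Delta J}{dP}\Big|\le C(|\Delta J|+|\Delta v|),\qquad
\Big|\frac{d\Delta v}{dP}\Big|\le C|\Delta v|+C\min\Big(1,\frac{|\Delta J|}{|P|}\Big).
\]
Let $A(P)$ and $B(P)$ be the maxima of $|\Delta J|$ and $|\Delta v|$ on $[P_0,P]$. If $P_0\ge0$, the first inequality gives $A(P)\le C|\Delta J(P_0)|+CPB(P)$. Inserting this in the second and applying Gronwall's lemma proves \eqref{out}.

For the last statement, let $N(P_0)\le D$. The two inequalities are invariant under $P\mapsto-P$, so we may assume $P\ge P_0$. The case $P_0\ge0$ follows from \eqref{out}. If $P_0\le P<0$, the second inequality gives $B(P)\le CD+C(1+|\log|P||)A(P)$. The first then gives
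\[
A(P)\le CD+C\int_{P_0}^P\big(1+|\log|k||\big)A(k)\,dk .
\]
The kernel is integrable, so $A\le CD$ up to $P=0$. The second inequality now yields $B\le C\ell(D)$ up to $P=0$. Beyond that point, use \eqref{out} starting from $0$.
\end{proof}

\subsection{The side of $\Sigma_+$}

On $\{\zeta>0\}$ write $X-iY=\sqrt r\,e^{i\theta}$, and put
\[
I=r\zeta^{7/4}=E\zeta^{-3/4},\qquad \Xi=(\log I,\log r,\eta).
\]
The angle $\theta$ is defined modulo $\pi$, and we lift it continuously along arcs. Note that
\begin{equation}\label{ellipse}
x^2=I\zeta^{-1/4}\cos^2\theta,\qquad y^2=I\zeta^{3/4}\sin^2\theta .
\end{equation}
For $k=1,2$ let $\mathcal R_k=\{0<r\le k\varrho^2,\ 0<\zeta\le k\zeta_*\}$.

\begin{proposition}\label{plus}
Let $\varrho$ and $\zeta_*$ be small. Consider an arc in $\mathcal R_2$, and label its ends $0$ and $1$, in either order. The following hold with constants independent of the arc.
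\begin{enumerate}
\item[(i)] $I_1\asymp I_0$.
\item[(ii)] An increase of $\theta$ by $\pi$ takes a time $t$ comparable to $r\zeta$. If $\theta_0\le\theta_1$, then
\[
\tfrac12\big(r_1^{-1}-r_0^{-1}\big)-C\le\theta_1-\theta_0\le2\big(r_1^{-1}-r_0^{-1}\big)+C .
\]
\item[(iii)] Suppose that the arc lies in $\mathcal R_1$, and let $\Gamma=\max(1,r_1/r_0)$. Suppose that another orbit passes within $D$ of $(\theta_0,\Xi_0)$, where $\Gamma D$ is small enough. Then that orbit satisfies $|\Xi-\Xi_1|\le C\Gamma D$ at $\theta=\theta_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{moving}, $\theta_\sigma=1+O(r)$. Let $\mathcal O$ denote any smooth function of $(\theta,r,\nu,\eta)$ which is $\pi$-periodic in $\theta$ and vanishes when $r=\nu=0$. Then
\[
\frac{d\log r}{d\theta}=-r\big(\tfrac32\cos^4\theta+\tfrac52\cos^2\theta\sin^2\theta\big)+r\mathcal O,\qquad
\frac{d\lambda}{d\theta}=r\cos^2\theta+r\mathcal O,\qquad\frac{d\eta}{d\theta}=r\mathcal O .
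\]
This is a smooth system in $(r,\nu,\eta)$ which fixes the points of $\{r=0\}$ and preserves $\{\nu=0\}$. Over a period $[\theta,\theta+\pi]$, the increments of $\log r$, $\lambda$ and $\eta$ are therefore
\[
-\tfrac{7\pi}8r+r\mathcal O,\qquad\tfrac\pi2r+r\mathcal O,\qquad r\mathcal O .
\]
The increment of $\log I=\log r+\frac74\lambda$ is thus $r\mathcal O$. The increment of $1/r$ is $\frac{7\pi}8+\mathcal O$, which lies between $2$ and $4$. This gives (ii).

Let $r_{(k)},\nu_{(k)}$ be the values at successive periods. Then $r_{(k)}-r_{(k+1)}\asymp r_{(k)}^2$ and $\nu_{(k+1)}-\nu_{(k)}\asymp r_{(k)}\nu_{(k)}$. So the numbers $m_k=r_{(k)}(r_{(k)}+\nu_{(k)})$ have a uniformly bounded sum, which proves (i).

In the coordinates $\Xi$, the derivatives of $r$ and $\nu$ are $O(r)$ and $O(\nu)$. The differential of the period map is therefore
\[
\operatorname{diag}\big(1,\ r_{(k+1)}/r_{(k)},\ \mathrm{Id}\big)+O(m_k).
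\]
Its norm is at most $1+Cm_k$, and the norm of its inverse is at most $(1+Cm_k)r_{(k)}/r_{(k+1)}$. An incomplete period contributes a bounded factor. Hence the flow from $\theta_0$ to $\theta_1$, or to any intermediate angle, has a differential of norm at most $C\Gamma$.

To prove (iii), move along the second orbit to the angle $\theta_0$, which changes $\Xi$ by $O(D)$. Join the two points by a segment. As long as the images of this segment have small diameter, they stay in $\mathcal R_2$ and the values of $r$ on each image are comparable. Their length is then at most $C\Gamma D$. If $\Gamma D$ is small enough, this persists up to $\theta_1$ by continuity.
\end{proof}

\subsection{The passage through $\Sigma_0$}

We can now state the main results.

\begin{theorem}\label{upper}
Let $\bar z\in\Sigma_0$ be an entry point. There are a neighbourhood $O$ of $\bar z$ and constants $t_*,C>0$ with the following properties. Each $z\in O$ is the initial point of a unique extremal $t\mapsto\Phi_t(z)$, $|t|\le t_*$. For $0\le t\le t_*$ and $0<\e\le1/3$,
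\[
\omega(\Phi_t,O;\e)\le C\big(\e\log(1/\e)\big)^{7/17},\qquad\omega(\Phi_{-t},O;\e)\le C\e^{3/7}.
\]
\end{theorem}

We shall see that the extremals issued from $\Sigma_0$ are singular for $t>0$. So $\Phi_t(\Sigma_0)$ is locally the smooth submanifold $\{h=0,\ T=t\}$, of codimension three.

\begin{theorem}\label{lower}
Let $\bar z\in\Sigma_0$ be an entry point, let $t>0$ be small enough, and let $S\subset O$ be a smooth submanifold, possibly $O$ itself.
\begin{enumerate}
\item[(a)] If $S$ meets $\Sigma_0$ transversally at $\bar z$, then $\omega(\Phi_t,S;\e)\ge c\big(\e\log(1/\e)\big)^{7/17}$ for all small $\e$.
\item[(b)] If $S$ meets $\Phi_t(\Sigma_0)$ transversally at $\Phi_t(\bar z)$, then $\omega(\Phi_{-t},S;\e)\ge c\,\e^{3/7}$ for all small $\e$.
\end{enumerate}
Here $c>0$ and the range of $\e$ depend on $t$ and $S$. If $F_1$ and $F_2$ are independent at $\pr(\bar z)$, the same bounds hold for $\pr\circ\Phi_{\pm t}$.
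\end{theorem}

At an exit point the two directions of time are exchanged. A cotangent fibre can be transverse to $\Sigma_0$ only where $F_1$ and $F_2$ are independent, so we also obtain the following.

\begin{corollary}\label{exp}
Suppose that $T^*_{\bar q}M$ is transverse to $\Sigma_0$ at an entry point $(\bar q,\bar p)$. For each small $t>0$, the exponential map $p\mapsto\pr\Phi_t(\bar q,p)$ has a modulus of continuity of exact order $(\e\log(1/\e))^{7/17}$ on every small neighbourhood of $\bar p$.
\end{corollary}

\subsubsection{Proof of Theorem \ref{upper}}

\paragraph{Global dynamics.} For $\nu=0$, put $V=Y-\frac34X^3$ in \eqref{moving}. We obtain a damped oscillator:
\begin{equation}\label{lienard}
X_\sigma=V,\qquad V_\sigma=-\tfrac72X^2V-\Pi'(X),\qquad\Pi(X)=\pm\tfrac12X^2+\tfrac5{32}X^6 .
\end{equation}
For $\zeta>0$ the potential has a single well, at $0$. For $\zeta<0$ it has two wells, at $X^4=16/15$. Let $\pm U_*$ be the corresponding equilibria. They represent the focus $m_0$ of \cite{OR}.

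\begin{lemma}\label{trap}
For every $\varrho>0$ there is $K\ge1$ such that, if $\zeta_*$ is small enough, every orbit of scale $\tau\ge0$ satisfies the following when $\zeta\ne0$:
\[
|U|\le\varrho\ \text{ if }\zeta\ge K\tau,\qquad\dist(U,\{\pm U_*\})\le\varrho\ \text{ if }\zeta\le-K\tau .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{apriori}, $U$ stays in a fixed closed ball when $|\zeta|\ge\tau$. Enlarge this ball so that it contains $\pm U_*$. The energy $W=\frac12V^2+\Pi$ satisfies $W_\sigma=-\frac72X^2V^2$ along \eqref{lienard}. Put
\[
\mathcal L=W+\kappa V\Pi'(X)\quad(\zeta<0),\qquad\mathcal L=W+\kappa(X^3V-XV^3)\quad(\zeta>0).
\]
On the ball, along \eqref{lienard}, we have respectively
\[
(V\Pi')_\sigma\le-V^2-\tfrac12\Pi'^2+CX^2V^2,\qquad(X^3V-XV^3)_\sigma\le-\tfrac12X^4-V^4+CX^2V^2 .
\]
For small $\kappa>0$ this gives respectively $\mathcal L_\sigma\le-c(V^2+\Pi'^2)$ and $\mathcal L_\sigma\le-c|U|^4$. Also $\mathcal L-\min W\asymp W-\min W$, so $\mathcal L$ is minimal exactly at the wells.

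Choose a closed sublevel set of $\mathcal L$ which is a neighbourhood of the wells and lies within $\varrho$ of them. Outside it, $\mathcal L_\sigma\le-c|U|^2$. For $\zeta<0$ this includes the points near $U=0$, where $V^2+\Pi'^2\asymp|U|^2$. The remainders in \eqref{moving} add $O(\nu|U|^4)$, so the inequality persists for small $\zeta_*$. Since $0<\lambda_\sigma\le C|U|^2$ for $U\ne0$, we get $d\mathcal L/d\lambda\le-c$ almost everywhere outside the sublevel set.

Finally $\mathcal L$ is a polynomial in $(X^2,XY,Y^2)$, so it is locally Lipschitz along the orbit. As $\lambda$ increases, the orbit thus enters the sublevel set within a bounded interval, of length $\log K$ say, and stays there. Apply this between the levels $\zeta/K$ and $\zeta$.
\end{proof}

We choose $\varrho$ small, then $K$, then $\zeta_*$, then $O$ and $t_*$. By Lemma \ref{apriori}, the scales of the orbits starting in $O$ are as small as we wish.

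Take two orbits $\gamma,\tilde\gamma$, where $\gamma$ has the larger scale $\tau$. For $|\zeta|\le\zeta_*$, let $d(\zeta)=|\Delta Q|+|\Delta\eta|$ be their distance at level $\zeta$. We distinguish the \emph{left zone} $\zeta\le-K\tau$, the \emph{central zone} $|\zeta|\le K\tau$ and the \emph{right zone} $\zeta\ge K\tau$. If $\tau=0$, the level $0$ is assigned to the central zone only.

\paragraph{The left zone.} Choose the signs so that both orbits are near $U_*$, and put $N_k=\nu^k|\Delta U|+|\Delta\eta|$. Since $X$ is bounded away from $0$ and $\Delta U$ is bounded,
\begin{equation}\label{norms}
N_4\le Cd,\qquad d\le CN_3,\qquad N_3\le CN_4^{3/4}.
\end{equation}

\begin{lemma}\label{focus}
For $\zeta_0\le\zeta_1$ in the left zone, $N_4(\zeta_1)\le CN_4(\zeta_0)$ and $N_3(\zeta_0)\le CN_3(\zeta_1)$. Consequently $d(\zeta_1)\le Cd(\zeta_0)^{3/4}$ and $d(\zeta_0)\le Cd(\zeta_1)^{3/4}$.
\end{lemma}

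\begin{proof}
Near $U_*$, system \eqref{moving} is smooth with $\lambda$ as time. At $\nu=0$, its linearization in $U$ has characteristic polynomial $k^2+\frac72k+\frac{15}4$, with roots $(-7\pm i\sqrt{11})/4$. In a suitable Euclidean norm, for small $\varrho$ and $\zeta_*$, we thus have
\[
\Big|\frac{d|\Delta U|}{d\lambda}+\frac74|\Delta U|\Big|\le\frac18|\Delta U|+C\nu|\Delta\eta|,\qquad
\Big|\frac{d\Delta\eta}{d\lambda}\Big|\le C\nu^5(|\Delta U|+|\Delta\eta|).
\]
As $\nu=e^{\lambda/2}$, it follows that $dN_3/d\lambda\le C\nu N_3$ and $-dN_4/d\lambda\le C\nu N_4$. The integral of $\nu\,d\lambda$ is bounded. Gronwall's lemma and \eqref{norms} finish the proof.
\end{proof}

\paragraph{The central zone.} The next lemma allows any fixed scale comparable to $\tau$.

\begin{lemma}\label{centre}
Fix $L\ge1$. Let $\gamma$ have a small scale $\tau>0$, let $\tau/L\le\beta\le L\tau$, and consider the arc $|\hat\zeta|\le L$ of $\gamma$. With constants depending on $L$:
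\begin{enumerate}
\item[(i)] There is $c_0>0$ such that $|\hat Q|\ge c_0$ for $\hat\zeta\ge-c_0$.
\item[(ii)] A subarc on which $|\hat Q|$ has a given positive lower bound is run by \eqref{fixed} in bounded time. Along it, small scaled distances to other orbits grow at most by a bounded factor, in either direction.
\item[(iii)] An orbit passing within a small scaled distance $D$ of one point of the arc passes within $C\ell(D)$ of all its points.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{apriori} the arc lies in a fixed compact set. The inequality $\tau\le C(R+|\zeta|)$ gives (i) for small $|\hat\zeta|$. The inequality $|dE/d\zeta|\le CE/\zeta$ extends it up to $\hat\zeta=L$.

By \eqref{N}, $\hat\zeta'\ge\hat x^2/2$, so the time integral of $\hat x^2$ is bounded. Since $(\hat x\hat y)'\ge\hat y^2/2-C\hat x^2$, so is that of $\hat y^2$. This bounds the time in (ii). The rest of (ii) is Lipschitz dependence for the smooth system \eqref{fixed}, because $(\hat x,\hat y)\mapsto\hat Q$ is locally bi-Lipschitz away from $0$.

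For (iii), use (ii) on $\{\hat\zeta\ge-c_0\}$. On $\{\hat\zeta\le-c_0\}$, first move along the second orbit to equalize $P$. This costs $O(D)$, since the right sides of \eqref{clock} are bounded. Then apply Proposition \ref{minus} in a slightly larger box, which the second orbit cannot leave if $D$ is small.
\end{proof}

\paragraph{The right zone.} If $\tau>0$, Lemma \ref{centre}(i) gives $r\asymp1$ at $\zeta=K\tau$. By Lemma \ref{trap} and Proposition \ref{plus}(i),
\begin{equation}\label{action}
I\asymp\tau^{7/4},\qquad r\asymp(\tau/\zeta)^{7/4}\qquad(\zeta\ge K\tau).
\end{equation}
An orbit of scale $0$ lies in $\Sigma$ for $\zeta>0$. Otherwise it would stay in $\mathcal R_2$, and $I\le\varrho^2\zeta^{7/4}$ would tend to $0$ with $\zeta$, contrary to Proposition \ref{plus}(i).

Write $\lz=\tau+|\zeta|$. By Lemma \ref{apriori}, \eqref{ellipse} and \eqref{action}, both $\gamma$ and $\tilde\gamma$ satisfy
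\begin{equation}\label{size}
|Q|\le C\tau^{7/4}\lz^{-1/4}\le C\tau^{3/2},\qquad y^2\le C\tau^{7/4}\lz^{3/4}\qquad(\zeta\ge-2K\tau).
\end{equation}
For $\tau=0$ this means $Q=0$.

\paragraph{Comparison of the distances.} Assume $\tau>0$, and let $D(\zeta)$ be the distance from the point $\gamma(\zeta)$ to the curve $\tilde\gamma$. In the central zone we use the scaled distance with $\beta=\tau$. In the right zone we use the coordinates $(\theta\bmod\pi,\Xi)$. The two definitions are comparable at $\zeta=K\tau$ when either is small.

At a fixed level, $\hat Q$ is $\tau^{-5/2}$-Lipschitz in $Q$. The functions $\log r$ and $\theta$ are $C/E$-Lipschitz in $Q$, within a distance $cE$. Hence
\begin{equation}\label{input}
D(\zeta)\le C\tau^{-7/4}\lz^{-3/4}d(\zeta)
\end{equation}
whenever the right side is small.

Conversely, suppose that $D=D(\zeta)$ is small. Then $\tilde\gamma$ has a point whose level is within $C\lz D$ of $\zeta$, and whose $Q$ is within $C\tau^{3/2}D$ of that of $\gamma(\zeta)$. Move from this point to the level $\zeta$. On the way $Q$ is Lipschitz. Moreover $|Q|^{1/2}Q$ is $C\tau^{7/8}\lz^{3/8}$-Lipschitz, by \eqref{D} and \eqref{size}, and the inverse of $Q\mapsto|Q|^{1/2}Q$ is $2/3$-H\"older. Together with \eqref{size}, this gives
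\begin{equation}\label{output}
|\Delta Q(\zeta)|\le C\min\Big\{\tau^{7/4}\lz^{-1/4},\ \ \lz D,\ \ \big(\tau^{7/8}\lz^{11/8}D\big)^{2/3}\Big\}.
\end{equation}

\paragraph{Forward estimate.} Let $d(\zeta_0)\le\e$, with $\e>0$ small. We claim that
\begin{equation}\label{fw}
d(\zeta)\le C\ell(\e)^{7/17}\qquad(\zeta\ge\zeta_0).
\end{equation}
By \eqref{eta} it suffices to bound $\Delta Q$. Lemma \ref{focus} does this in the left zone, so let $\zeta\ge-K\tau$. If $\tau^{5/2}\le C\e$, then \eqref{size} gives $|\Delta Q|\le C\e^{3/5}$. We may thus assume that $\delta=\e\tau^{-5/2}$ is small.

At the level $\max(\zeta_0,-K\tau)$ we have $D\le C\delta$. This follows from \eqref{input} if $\zeta_0\ge-K\tau$, and from $N_4(-K\tau)\le C\e$ otherwise. Now apply Lemma \ref{centre}(iii) and Proposition \ref{plus}(iii), in which $\Gamma\le C$ by \eqref{action}. We get
\[
D(\zeta)\le C\ell(\delta)\le C\tau^{-5/2}\ell(\e).
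\]
The first two bounds in \eqref{output} then give
\[
|\Delta Q|\le C\big(\tau^{7/4}\lz^{-1/4}\big)^{10/17}\big(\lz\,\tau^{-5/2}\ell(\e)\big)^{7/17}=C\lz^{9/34}\ell(\e)^{7/17},
\]
which proves \eqref{fw}.

\paragraph{Backward estimate.} Under the same assumption, we claim that
\begin{equation}\label{bw}
d(\zeta)\le C\e^{3/7}\qquad(\zeta\le\zeta_0).
\end{equation}
If $\zeta_0$ is in the left zone, use Lemma \ref{focus}. Otherwise it is enough to prove
\begin{equation}\label{bw2}
|\Delta Q|\le C\e^{3/7}\ \text{ on }[-K\tau,\zeta_0],\qquad\tau^{3/2}|\Delta U(-K\tau)|\le C\e^{3/7}.
\end{equation}
Indeed, \eqref{eta} then gives \eqref{bw} down to $-K\tau$, as well as $N_3(-K\tau)\le C\e^{3/7}$, and Lemma \ref{focus} covers the left zone. For $\tau=0$ the second bound is not needed, since $N_3(\zeta)\to|\Delta\eta(0)|$ as $\zeta\to0^-$.

If $\tau^{7/2}\le C\e$, then \eqref{bw2} follows from \eqref{size} and the boundedness of $U$. So assume that $\delta=\e\tau^{-7/2}$ is small. By \eqref{input},
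\[
D(\zeta_0)\le C\big(\tau/\langle\zeta_0\rangle\big)^{7/4}\delta .
\]
Proposition \ref{plus}(iii), \eqref{action} and Lemma \ref{centre}(iii) give $D(\zeta)\le C(\tau/\lz)^{7/4}\ell(\delta)$ on $[-K\tau,\zeta_0]$. By the third bound in \eqref{output},
\[
|\Delta Q|\le C\big(\tau^{21/8}\lz^{-3/8}\ell(\delta)\big)^{2/3}\le C\tau^{3/2}\ell(\delta)^{2/3}\le C\tau^{3/2}\delta^{3/7}=C\e^{3/7}.
\]
Near $\gamma(-K\tau)$ the variable $\hat x$ is bounded away from $0$, so the orbits of \eqref{fixed} are uniformly Lipschitz graphs over $\hat\zeta$. Therefore $|\Delta U(-K\tau)|\le C\ell(\delta)\le C\delta^{3/7}$, and \eqref{bw2} follows.

\paragraph{Return to the original time.} Letting $\e\to0$ in \eqref{fw} and \eqref{bw} shows that two orbits with a common point coincide. So the flow is well defined.

Let $z,z'\in O$ be at distance at most $\e$. Orbits are uniformly Lipschitz graphs, so $d(\zeta_0)\le C\e$ at $\zeta_0=\zeta(z)$. Let $\zeta_1=\zeta(\Phi_t(z))$. Time is a smooth function of $(\zeta,\eta)$, so the second orbit reaches the level $\zeta_1$ at time $t+O(d(\zeta_1))$. Hence $\dist(\Phi_t(z),\Phi_t(z'))\le Cd(\zeta_1)$, and the theorem follows from \eqref{fw} and \eqref{bw}.\qed

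\subsubsection{Proof of Theorem \ref{lower}}

In both cases we find a short arc of initial data along which the final angle $\theta$ varies by at least $\pi$. Such an arc contains a point whose image has $y=0$ and a point whose image has $x=0$. By \eqref{ellipse}, these images are far apart.

For the projection to $M$ we use two further facts. By \eqref{xidot}, two extremals starting at distance $\e$ satisfy, at equal times,
\begin{equation}\label{slow}
|\Delta\xi|\le C\e+C\int(|h|+|\tilde h|)\,|dt| .
\end{equation}
Also, if $F_1$ and $F_2$ are independent, then $\partial\pr/\partial h$ is injective at $\bar z$, since its image is their span. So near $\bar z$,
\begin{equation}\label{proj}
\dist(\pr z,\pr z')\ge c|\Delta h|-C|\Delta\xi| .
\end{equation}

\paragraph{Case (a): a family of orbits.} By transversality, $S$ contains a smooth graph over $(h,\zeta)$. By the implicit function theorem, $\eta$ is a Lipschitz function of $(Q,\zeta)$ on this graph at time $0$. We shall fix a large $L$, then a small $\kappa$, and then let $\e\to0$. Define the fixed scale $\beta$ and a number $\delta$ by
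\[
\beta^{17/4}=\kappa\,\ell(\e),\qquad\delta=\e\beta^{-5/2}.
\]
Then
\begin{equation}\label{elld}
\ell(\delta)=\big(\tfrac7{17}+o(1)\big)\kappa^{-1}\beta^{7/4}.
\end{equation}
For $1\le\alpha\le2L$ and $0\le j\le\delta$, let $z(\alpha,j)$ be the point of the graph with
\[
\hat x=0,\qquad\hat y^2=j,\qquad\hat\zeta=-\alpha .
\]
For fixed $\alpha$ these points form an arc of diameter $O(\e)$. The scale of the orbit of $z(\alpha,j)$ satisfies $\alpha\beta/K\le\tau\le C\alpha\beta$. The upper bound is Lemma \ref{apriori}. The lower bound is Lemma \ref{trap}, since $U$ starts near $0$, far from $\pm U_*$.

These orbits start at $P=0$. By \eqref{clock}, they reach a fixed value $P_1>0$ before $\hat\zeta=-1/2$. From there to the right zone $|\hat Q|$ is bounded below, by the monotonicity of $P$ and Lemma \ref{centre}(i). So Lemma \ref{centre}(ii) applies to this part.

Follow the argument of $\hat x-i\hat y$ continuously, starting in $(-\pi/2,0)$ at $P=P_1$. In the right zone, take for $\theta$ the determination in the same quadrant. It is bounded at $\zeta=K\tau$, since the elapsed time and the angular velocity in \eqref{fixed} are bounded. Its value $\Theta(\alpha,j)$ at time $t$ is continuous in $(\alpha,j)$. At that time $\zeta\asymp t$. By Proposition \ref{plus}(ii) and \eqref{action}, for small $\e$,
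\[
\Theta(\alpha,j)\asymp(\alpha\beta)^{-7/4},
\]
with constants depending on $t$ but not on $L$. We fix $L$ so large that
\begin{equation}\label{wind}
\Theta(1,0)-\Theta(\alpha,0)\ge c\beta^{-7/4}\qquad(L\le\alpha\le2L).
\end{equation}

\paragraph{The logarithmic delay.} For $1\le\alpha\le L$, put $\alpha^+=\alpha+\ell(\delta)/(4\alpha^{3/2})$. We claim that, for small $\e$,
\begin{equation}\label{delay}
|\Theta(\alpha,\delta)-\Theta(\alpha^+,0)|\le\pi .
\end{equation}
Thus a displacement of size $\delta$ in $j$ has the effect of a displacement of size $\ell(\delta)$ in $\alpha$.

Let $\Delta$ denote the orbit of $z(\alpha,\delta)$ minus that of $z(\alpha^+,0)$, at equal $P$. All the errors below are uniform in $\alpha$. At $P=0$,
\[
\Delta J=\delta,\qquad\Delta\hat\zeta=\frac{\ell(\delta)}{4\alpha^{3/2}},\qquad\Delta\eta=O(\beta\ell(\delta)).
\]
By \eqref{out}, $|\Delta J|+|\Delta v|\le C\ell(\delta)$ on $[0,P_1]$. Put $P_2=(\log\delta)^{-2}$. On $[0,P_2]$ the Lipschitz terms of \eqref{clock} change the differences by $O(P_2\ell(\delta))=o(\delta)$. In particular $\Delta J=(1+o(1))\delta$ there. On the second orbit $J=O(P^2)$, because $|G_0|\le C(|J|+|P|)$.

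For $P>0$, the term $gJ/\Lambda$ is a smooth function of $(J/P,v)$. Its derivative with respect to $J/P$ at $J=0$ is $g/(2|\hat\zeta|^{1/2})$, which equals $1/(4\alpha^{3/2})+o(1)$ on $[0,P_2]$. So for $\delta\le P\le P_2$,
\[
\Delta\Big(g\frac J\Lambda\Big)=\Big(\frac1{4\alpha^{3/2}}+o(1)+O\Big(\frac\delta P\Big)\Big)\frac\delta P+O(\ell(\delta)).
\]
The interval $[0,\delta]$ contributes $O(\delta)$ to the integral of the left side. Its integral over $[0,P_2]$ is therefore $(1+o(1))\ell(\delta)/(4\alpha^{3/2})$. By \eqref{clock}, this cancels the initial value of $\Delta\hat\zeta$, so $\Delta v(P_2)=o(\ell(\delta))$. Now apply \eqref{out} from $P_2$. Since $\delta\log(1/P_2)=o(\ell(\delta))$, the two orbits are at scaled distance $o(\ell(\delta))$ when $P=P_1$.

By Lemma \ref{centre}(ii) and Proposition \ref{plus}(iii), their values of $\Xi$ at the angle $\Theta(\alpha^+,0)$ differ by $o(\ell(\delta))$. So they reach this angle at times which differ by $o(\beta^{7/4})$, in view of \eqref{elld}. An increase of $\theta$ by $\pi$ takes a time at least $c\beta^{7/4}$, by Proposition \ref{plus}(ii). This proves \eqref{delay}.

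\paragraph{End of case (a).} The sequence $\alpha_0=1$, $\alpha_{k+1}=\alpha_k^+$ enters $[L,2L]$ after at most $C/\ell(\delta)\le C\kappa\beta^{-7/4}$ steps. By \eqref{wind}, one of these steps satisfies
\[
\Theta(\alpha_k,0)-\Theta(\alpha_{k+1},0)\ge c/\kappa,
\]
with $c$ independent of $\kappa$. Fix $\kappa$ so that $c/\kappa\ge2\pi$. By \eqref{delay}, $\Theta$ varies by at least $\pi$ on the arc $j\mapsto z(\alpha_k,j)$.

Take two points of this arc whose images have $y=0$ and $x=0$, and put $B=(\alpha_k\beta)^{7/4}$. By \eqref{ellipse} and \eqref{action}, the values of $|h|$ at these images are comparable to $Bt^{-1/4}$ and $Bt^{3/4}$. By \eqref{size} and \eqref{slow}, $|\Delta\xi|\le CBt^{3/4}$ for small $\e$. The constants in these three estimates do not depend on $t$ or $S$. So if $t$ is small enough, the images are at distance at least $cB$. By \eqref{proj}, so are their projections when $F_1,F_2$ are independent. Finally $B\ge c\,\ell(\e)^{7/17}$, and the initial points are at distance $O(\e)$. This proves (a).

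\paragraph{Case (b).} Here $S$ contains a smooth graph over $(h,T)$ near $\Phi_t(\bar z)$. We shall fix a large $L$, then a large $N$, and let $\beta\to0$. For $1\le\alpha\le L$, let $z(\alpha)$ be the point of this graph with
\[
T=t+N\beta,\qquad y=0,\qquad x^2=\alpha\beta^{7/4}.
\]
At this point $\theta=0$ and $r\asymp I\asymp\alpha\beta^{7/4}$, with constants depending on $t$ but not on $L$ or $N$.

Follow the extremal backward for a time $t'\le t$. As long as it stays in $\mathcal R_1$, we have $I\asymp\alpha\beta^{7/4}$. Hence $\int|h|\,|dt|=O(\beta^{7/4})$ by \eqref{ellipse}, and
\[
T=t-t'+N\beta+O(\beta^{7/4}).
\]
It follows that $\zeta\ge cN\beta$ and $r=I\zeta^{-7/4}\le CLN^{-7/4}$. For large $N$ this is less than $\varrho^2$, so the extremal stays in $\mathcal R_1$ up to $t'=t$. It ends with $\zeta\asymp\beta$ and $r\asymp1$, where the constants now depend on $L$ and $N$.

Let $-\Theta(\alpha)$ be the final angle. By Proposition \ref{plus}(ii), $\Theta(\alpha)\asymp\alpha^{-1}\beta^{-7/4}$ for small $\beta$, with constants independent of $L$ and $N$. For large $L$ we thus have $\Theta(1)-\Theta(L)\ge c\beta^{-7/4}$. So $\Theta$ varies by at least $\pi$ on some interval of length $O(\beta^{7/4})$. The corresponding arc of initial points has length $O(\beta^{7/2})$.

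By \eqref{ellipse}, this arc contains two points whose images have $|h|\asymp\beta^{3/2}$ and $|h|\asymp\beta^{5/2}$. By \eqref{slow}, $|\Delta\xi|=O(\beta^{7/4})$. The images are therefore at distance at least $c\beta^{3/2}$, and so are their projections when \eqref{proj} applies. Taking $\beta^{7/2}$ equal to a small multiple of $\e$ proves (b).\qed

\begin{remark}
Neither side of $\Sigma_0$ produces these exponents alone. Near a point of $\Sigma_-$ close to $\bar z$, and for short times, Proposition \ref{minus} with fixed $\beta$ gives the modulus $O(\ell(\e))$. Near a point of $\Sigma_+$ close to $\bar z$, Proposition \ref{plus} gives $|\Delta Q|\le C\min(I,\e/I)$, where $I$ is the larger of the two values. By \eqref{eta}, the modulus there is $O(\e^{1/2})$.
\end{remark}

\paragraph{Example.} Take the polynomial fields on $\R^4$ which appear at the end of \cite{OR}:
\[
F_0=q_1\partial_3+q_2\partial_4,\qquad F_1=q_2\partial_1+\partial_3,\qquad F_2=\partial_2 .
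\]
Here $h=q_2p_1+p_3+ip_2$, $a=-p_1$ and $b=-q_2p_3-ip_4$. On $\Sigma$ the singular field satisfies $\dot q_2=-q_2^2$, $\dot p_1=q_2p_1$ and $\dot p_4=0$. Therefore
\[
4\zeta=p_1^2(1-q_2^4)-p_4^2,\qquad f\zeta=\tfrac12q_2p_1^2(1+q_2^4).
\]
If $0<q_2<1$, the covector $\bar p=(1,0,-q_2,\sqrt{1-q_2^4})$ is an entry point. Its Hamiltonian is positive when $q_1=0$, for instance. The functions $H_1$, $H_2$ and $a^2-|b|^2$ have independent differentials in $(p_2,p_3,p_4)$ at $\bar p$, so the fibre is transverse to $\Sigma_0$. By Corollary \ref{exp}, for each small $t>0$ the exponential map from such a point is H\"older near $\bar p$ with every exponent less than $7/17$, and not with the exponent $7/17$.

\end{document}
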